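# The Exact Disturbance Margin for Chaos in a Two-gene Network with Hysteresis and Equal Degradation Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-gene negative feedback network with binary hysteresis has a limit cycle. We determine how large a disturbance the timing of this oscillation tolerates. We assume a common degradation rate $\gamma$, and additive disturbances whose bounds $\delta_1,\delta_2$ are too small to stop the oscillation. With synthesis rates $k_i$ and hysteresis half-widths $h_i$, the exact condition is
$$(k_1-2\gamma h_1+2\delta_1)(k_2-2\gamma h_2+2\delta_2)\le k_1k_2 .$$
When it holds, any two solutions driven by the same measurable disturbance stay a bounded number of cycles apart, and the jump times have zero entropy. When it fails, by however little, a suitable smooth periodic disturbance produces solutions that gain an extra cycle in any prescribed set of forcing periods. Other periodic disturbances make the period map, near a point of the cycle, exactly a Hénon or Lozi map. For equal widths and equal bounds, the condition reads $\delta\le\gamma h$.

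## 1 Introduction

### 1.1 Oscillations in genetic networks with hysteresis

Piecewise linear models of gene regulation go back to Glass and Kauffman [2], and their limit cycles are studied in [3, 4]. Shu and Sanfelice [1] added binary hysteresis to a loop of two genes, using the hybrid framework of [5], and found a limit cycle. For equal degradation rates, and under a condition on the slopes of its sides, they proved that it attracts all solutions. They also gave a practical stability estimate under sufficiently small perturbations. Lou, Li and Sanfelice [6] later treated stability and robustness for a wider class of hybrid limit cycles. In other planar switching systems, hysteresis alone can cause chaos [7].

### 1.2 The effect of forcing on limit cycles

A solution can remain near a limit cycle and still keep time erratically. Wang and Young [8] proved that suitable periodic kicks turn a hyperbolic limit cycle into a strange attractor; see also [9]. These results give sufficient conditions for chaos. In the other direction, Levi [10] and Qian, Shen and Zhang [11] proved that the attractor of a sufficiently damped forced pendulum is a circle. Martins [12] showed how the circle can be lost in pendulum-type equations when their condition fails. We know of no earlier determination of the exact amplitude at which bounded forcing can first make a gene network oscillator chaotic.

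### 1.3 Contributions and organization of the paper

The robustness theorem of [1] leaves two questions open.

1. *Can closeness to the cycle be strengthened to a frequency that is independent of the initial state, and to the absence of chaos?*
2. *If so, for what size of perturbation?*

We answer both for equal degradation rates and for disturbances that cannot stop the oscillation. The answer depends only on
$$\kappa=\kappa_1\kappa_2,\qquad \kappa_i=1+\frac{2(\delta_i-\gamma h_i)}{k_i}. \tag{1}$$
If $\kappa\le1$, the stronger properties hold for all initial states (Theorem 3). If $\kappa>1$, periodic disturbances within the same bounds produce strange attractors (Theorem 5 and Corollary 7) and a whole interval of frequencies (Theorem 8). For perturbations of the thresholds there is no positive margin in the supremum norm, provided $2h_i<\theta_i<k_i/\gamma-2h_i$ (Corollary 9).

The chaotic disturbances are constructed for the purpose, and their periods may be long. We make no claim about a prescribed waveform such as a sinusoid.

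Three known ideas enter the proofs: comparison for monotone recurrences [13], the construction of area-preserving maps from Hénon-like factors [14], and topological horseshoes [15].

Section 2 gives the model, Section 3 the results, and Section 4 a numerical example. Three auxiliary proofs are in the Appendix.

## 2 A Hybrid Systems Model for the Disturbed Network

### 2.1 The model

The state consists of concentrations $x\in\mathbb R^2$ and logic variables $q\in\{0,1\}^2$. During flows, $q$ is constant and
$$\dot x_1=k_1(1-q_2)-\gamma x_1+d_1(t),\qquad \dot x_2=k_2q_1-\gamma x_2+d_2(t). \tag{2}$$
The flow set $C$ is defined, for $i=1,2$, by $x_i\le\theta_i+h_i$ if $q_i=0$ and $x_i\ge\theta_i-h_i$ if $q_i=1$. The jump set $D$ consists of the points of $C$ where equality holds for some $i$. A jump replaces one such $q_i$ by $1-q_i$ and leaves $x$ unchanged. "Solution" always means maximal solution.

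For $d=0$ and $x\ge0$ this is the model of [1]. We allow all $x\in\mathbb R^2$ so that a disturbance cannot terminate a solution on an axis. The chaotic solutions constructed below have positive concentrations.

A disturbance is *admissible* if it is measurable and $|d_i(t)|\le\delta_i$. Throughout, $k_i,\gamma,h_i>0$ and
$$0\le\delta_i<\min\{\gamma(\theta_i-h_i),\ k_i-\gamma(\theta_i+h_i)\},\qquad i=1,2. \tag{3}$$
Beyond this bound, a constant disturbance can stop the oscillation.

### 2.2 Normalization and notation

Replacing $t$ by $\gamma t$ and $x_i$ by $\gamma x_i/k_i$ does not change $\kappa$. We therefore take $\gamma=k_1=k_2=1$. There are four types of jump.

| $n \bmod 4$ | jump | $a_n$ | $\sigma_n$ |
|---|---|---|---|
| 0 | $q_2:1\to0$ | $\theta_2-h_2$ | $-1$ |
| 1 | $q_1:0\to1$ | $1-\theta_1-h_1$ | $+1$ |
| 2 | $q_2:0\to1$ | $1-\theta_2-h_2$ | $+1$ |
| 3 | $q_1:1\to0$ | $\theta_1-h_1$ | $-1$ |

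Here $a_n$ and $\sigma_n$ are the speed and direction with which the undisturbed concentration reaches its threshold. Their subscripts are read modulo 4. Subscripts of quantities attached to a gene, such as $\delta_n$, are read modulo 2. Put
$$\nu=\min_n(a_n-\delta_n)>0,\qquad \lambda=(1-2\min\{h_1,h_2\})^{-1}>1.$$
For $s\ge1$ define
$$U_i(s)=\int_0^{\ln s}e^td_i(t)\,dt,\qquad W_n(s)=a_ns+\sigma_nU_n(s).$$
Admissibility means that $U_i$ is $\delta_i$-Lipschitz. Hence the difference quotients of $W_n$ lie in $[a_n-\delta_n,a_n+\delta_n]$, and $W_n(s)\ge\nu s$. We also use the filtered disturbance $\chi(t)=e^{-t}U(e^t)$, which solves $\dot\chi=-\chi+d$ with $\chi(0)=0$.

## 3 Dynamical Properties of the Disturbed Network

### 3.1 Existence of solutions and their jump times

**Proposition 1.** *Let $d$ be admissible. Every solution exists for all $t\ge0$, and its jumps at positive times occur one at a time, in the cyclic order of the table.*

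*Let $t_0$ be the first positive time of a jump of type 0, and let $t_1<t_2<\cdots$ be the later jump times. Put $s_n=e^{t_n}$ and $y_n=W_n(s_n)$. For $n\ge1$,*
$$y_{n+1}+y_{n-1}=s_n, \tag{4}$$
$$\lambda s_n\le s_{n+1}\le s_n/\nu. \tag{5}$$
*The time $t_1$ is bounded on compact sets of initial states, uniformly in $d$.*

*If the solution starts in $C\setminus D$ with $q=(0,1)$, then $y_0=x_2(0)$, and (4) also holds for $n=0$ with $y_{-1}:=x_1(0)$. Moreover, for $N\ge1$,*
$$e^tx(t)=(y_{4N-1},y_{4N})+U(e^t)\qquad (t_{4N-1}\le t\le t_{4N}). \tag{6}$$

The proof is in Appendix A.1. Since each $W_n$ is injective, (4) determines the jump times recursively.

### 3.2 Characterization of the limit cycle

For positive $v_0,\dots,v_3$ let
$$A(z)=\begin{pmatrix}0&1\\-1&z\end{pmatrix},\qquad M(v)=A(1/v_3)A(1/v_2)A(1/v_1)A(1/v_0).$$
Then $\det M(v)=1$, and multiplication gives
$$\operatorname{tr}M(v)=2+\frac{1-(v_0+v_2)(v_1+v_3)}{v_0v_1v_2v_3}. \tag{7}$$
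Since $(a_0+a_2)(a_1+a_3)=(1-2h_1)(1-2h_2)<1$, we can define $T>0$ by $2\cosh T=\operatorname{tr}M(a)$.

**Proposition 2.** *For $d=0$ there is a $T$-periodic solution $x^*(t)$ with four jumps per period. It starts with $q=(0,1)$ at a point $p$ satisfying*
$$M(a)p=e^Tp,\qquad 0<p_1<a_3,\qquad p_2>a_0.$$
*The jump times of every undisturbed solution are asymptotic to a translate of its jump times.*

The proof is in Appendix A.2. This orbit is the limit cycle of [1]. We write $S$ for its projection to the $x$-plane and $t_n^*,s_n^*,y_n^*$ for its jump data. Since $\dot x=-x$ when $q=(0,1)$, the set $S$ coincides near $p$ with the ray through $p$.

### 3.3 Robustness within the margin

**Theorem 3.** *Suppose $\kappa\le1$. For each compact $K\subset C$ there is a constant $c$ such that the following hold for every admissible $d$.*

*(a) Any two solutions from $K$ satisfy $|t_n-\tilde t_n|\le c$ for all $n\ge0$.*

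*(b) Let $L\ge1$ and $0<\varepsilon\le1$. If any two members of a family of solutions from $K$ satisfy $\max_{0\le n\le L}|t_n-\tilde t_n|>\varepsilon$, then the family has at most $cL/\varepsilon^2$ members.*

*(c) If $d$ has period $P$, there is $\bar T>0$ such that every solution satisfies $t_n=n\bar T/4+O(1)$. If also $m\bar T=lP$ for positive integers $m,l$, then $t_{n+4mk}-klP$ converges as $k\to\infty$, for every solution and every $n$.*

By (b), the number of distinguishable sequences of jump times grows at most linearly, so their entropy is zero. The proof rests on a maximum principle.

**Lemma 4.** *Suppose $\kappa\le1$. There is $B\ge1$, independent of $d$, such that any two sequences $s,\tilde s$ in $[1,\infty)$ satisfying (4) for $n_1<n<n_2$ obey*
$$\tilde s_n-s_n\le B\max\{0,\ \tilde s_{n_1}-s_{n_1},\ \tilde s_{n_2}-s_{n_2}\}\qquad(n_1\le n\le n_2).$$

**Proof.** Let $\psi_n=a_n+\delta_n$ for odd $n$, and $\psi_n=\kappa_1(a_n+\delta_n)$ for even $n$. Then
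$$\psi_{n-1}+\psi_{n+1}\le\frac{\psi_n}{a_n+\delta_n}.$$
Indeed, both sides equal $\kappa_1$ for even $n$, and for odd $n$ the inequality reads $\kappa\le1$.

Put $w_n=(W_n(\tilde s_n)-W_n(s_n))/\psi_n$. At an interior index with $w_n>0$, equation (4) gives
$$\psi_{n-1}w_{n-1}+\psi_{n+1}w_{n+1}=\tilde s_n-s_n\ge\frac{\psi_nw_n}{a_n+\delta_n}\ge(\psi_{n-1}+\psi_{n+1})w_n .$$
So a positive maximum of $w$ at an interior index is also attained at both neighbors. Thus $w_n\le\max\{0,w_{n_1},w_{n_2}\}$. Finally, $w_n$ equals $\tilde s_n-s_n$ times a factor lying between two fixed positive constants. ∎

**Proof of Theorem 3.** (a) Choose $k$ with $\lambda^k\ge B+1$. By Proposition 1 there is $m\ge1$ such that $s_k<\lambda^{4m-1}$ for all solutions from $K$ and all admissible $d$. The sequence $\hat s_n=\tilde s_{n+4m}$ satisfies (4), and $\hat s_0>s_k$ by (5).

Suppose that $\hat s_n\le s_n$ for some $n$. Then $n>k$, and Lemma 4 on $[0,n]$ gives $\hat s_k-s_k\le B\hat s_0$. However, (5) gives
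$$\hat s_k-s_k>(\lambda^k-1)\hat s_0\ge B\hat s_0 .$$
Hence $t_n<\tilde t_{n+4m}$ for all $n$. The differences $\tilde t_{n+4m}-\tilde t_n$ are uniformly bounded by Proposition 1. Exchanging the two solutions proves (a), with a constant that we call $c_0$.

(b) It suffices to treat finite families. The values of $s_0$ are bounded, so we can split the family into $O(1/\varepsilon)$ classes, in each of which $s_0$ varies by at most $\varepsilon/(2B)$. Order one class by increasing $s_L$.

If $s$ precedes $\tilde s$, Lemma 4 gives $s_n\le\tilde s_n+\varepsilon/2$ for $0\le n\le L$. Since $\tilde s_n\ge1$, also $t_n\le\tilde t_n+\varepsilon/2$. Separation therefore forces some $t_n$ to increase by more than $\varepsilon$ from each member to the next. Between two such increases with the same $n$, the net decrease of $t_n$ is at most $\varepsilon/2$. By (a), each $n$ is used at most $2c_0/\varepsilon$ times. So the class has at most $1+2c_0(L+1)/\varepsilon$ members.

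(c) Enlarge $K$ to $C\cap\{|x_1|,|x_2|\le R\}$ with $R\ge2$. This set is forward invariant. Let $j(t)$ count the jumps in $(0,t]$. By (a) and (5), the counts of any two solutions from $K$ differ by at most a constant $c_1$. A solution shifted by $kP$ is again a solution from $K$, so
$$|j((k+k')P)-j(kP)-j(k'P)|\le c_1 .$$
Fekete's lemma, applied to $j(kP)\pm c_1$, gives $j(kP)=k\varrho+O(1)$. The number $\varrho$ is positive by (5) and is common to all solutions by (a). Take $\bar T=4P/\varrho$.

Now let $m\bar T=lP$. For large $n$, the numbers $\tilde t_n=t_{n+4m}-lP$ are consecutive jump times of a shifted solution, with the same types as the $t_n$. If $\tilde t_n\le t_n$ infinitely often, Lemma 4 shows that this holds for all large $n$. Otherwise $\tilde t_n>t_n$ for all large $n$. In both cases the bounded sequence $k\mapsto t_{n+4mk}-klP$ is eventually monotone. ∎

### 3.4 Chaos beyond the margin

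#### 3.4.1 Exact realization of Hénon-type maps

Let $\Gamma\in SL_2(\mathbb R)$ have columns $p$ and $(-1/p_2,0)$. Given $r>0$, define affine coordinates and a square by
$$x=p+r\,\Gamma(X,Y),\qquad Q=\{|X|\le1,\ |Y|\le1\}.$$
The $X$-axis is the line through the origin and $p$, and $x_2=p_2(1+rX)$.

**Theorem 5.** *Suppose $\kappa>1$. There are $r_0,c>0$ with the following property. Let $0<r\le r_0$, let $f:\mathbb R\to[-1,1]$ be $\Lambda$-Lipschitz, and let $N$ be an integer with $N\ge N_0(\Lambda)$. Then there is an admissible disturbance of period $NT$ under which every solution from $Q\times\{(0,1)\}$ jumps exactly $4N$ times in $[0,NT]$, and the time-$NT$ map on $Q$ is*
$$H(X,Y)=(f(X)-Y,\ bX),\qquad b=e^{-2NT}. \tag{8}$$
*On $[0,NT]$ we have $|\chi(t)|\le cr$, and these solutions satisfy $|x(t)-x^*(t)|\le cr$. Both $d$ and $\chi$ vanish near the multiples of $NT$. They are smooth if $f$ is.*

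A disturbance supported near $t_n^*$ can reshape $W_n$ there without affecting the other jumps. This motivates the following definition.

A *word of length $m$* is a sequence of functions $\phi_0,\dots,\phi_{4m-1}:\mathbb R\to\mathbb R$, called its *letters*, such that the difference quotients of $\phi_n$ lie in
$$I_n=[(a_n+\delta_n)^{-1},\ (a_n-\delta_n)^{-1}].$$
Its *product* is the map $(w_{-1},w_0)\mapsto(w_{4m-1},w_{4m})$ defined by
$$w_{n+1}=\phi_n(w_n)-w_{n-1}. \tag{9}$$
Concatenating words composes their products. Write $V_g(u,w)=(u-g(w),w)$.

**Lemma 6.** *Suppose $\kappa>1$.*

*(i) For every sufficiently large $m$, the identity is the product of a word of length $m$ with linear letters. Its partial products are bounded independently of $m$.*

*(ii) Every $G\in SL_2(\mathbb R)$ is the product of a word with linear letters, of length bounded in terms of $\|G\|$.*

*(iii) If $g$ is $\Lambda$-Lipschitz, then $V_g$ is the product of a word of length bounded in terms of $\Lambda$. Each letter is linear, or is a linear function plus $g/k$ for an integer $k\ge1$. The second form occurs only where $\delta_n>0$.*

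The proof, in Appendix A.3, uses the fact that the trace (7) at $v_n=a_n+\delta_n$ is below 2 exactly when $\kappa>1$.

**Proof of Theorem 5.** The constants $c_1,c_2,\dots$ below do not depend on $f$, $N$ or $r$.

*Step 1: the word.* Put $Z(\rho)=\operatorname{diag}(e^\rho,e^{-\rho})$ and
$$H_1(X,Y)=(f(X)-Y,X)=V_{-f}(-Y,X).$$
Then $e^{NT}H=Z(NT)\circ H_1$.

Let $E=M(v)$ with $v_n=a_n-\delta_n$. It is the product of a word of length one. Since $\kappa>1$, some $\delta_i$ is positive, and (7) gives $\operatorname{tr}E>\operatorname{tr}M(a)$. Hence $E=\Gamma_1Z(T')\Gamma_1^{-1}$ with $T'>T$ and $\Gamma_1\in SL_2(\mathbb R)$. Write $NT=kT'+\rho$ with $k$ an integer and $0\le\rho<T'$. Then
$$e^{NT}\,\Gamma H\Gamma^{-1}=(\Gamma\Gamma_1^{-1})\circ E^k\circ\big(\Gamma_1Z(\rho)H_1\Gamma^{-1}\big)\circ\mathrm{id}. \tag{10}$$

We realize the four factors by words, counting from the right. By Lemma 6, the second has a length $\ell$ bounded in terms of $\Lambda$. The third has length $k$, and the fourth has a fixed length $\ell'$. Give the identity the length
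$$m=N-k-\ell-\ell'\ge N(1-T/T')-\ell-\ell'.$$
This tends to infinity with $N$, so Lemma 6(i) applies. We obtain a word of length exactly $N$ with product (10). Its letters satisfy $|\phi_n(0)|\le1$.

*Step 2: the size of its orbits.* We claim that, for $N\ge N_0(\Lambda)$, every solution of (9) starting in $\Gamma([-1,1]^2)$ satisfies
$$|\phi_n(w_n)|\le c_1s_n^*\qquad(0\le n<4N). \tag{11}$$
By (9) it is enough to bound the vectors $(w_{n-1},w_n)$. Note that $s_n^*\ge e^{\lfloor n/4\rfloor T}$.

- During the first factor, the vectors are bounded by Lemma 6(i).
- During the second, they are bounded in terms of $\Lambda$, while $s_n^*\ge e^{mT}$. This gives (11) for large $N$. At the end of this factor they are bounded independently of $f$, because $|f|\le1$.
- After $j\le k$ applications of $E$, their size is at most $c_2e^{jT'}\le c_2e^{(N-k+j)T}$. At that point $n=4(N-\ell'-k+j)$, so the size is at most $c_2e^{\ell'T}s_n^*$.
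- The fourth factor is a fixed word with linear letters, so it changes only the constant.

*Step 3: the disturbance.* The function
$$g_n(\xi)=r\phi_n^{-1}(\xi/r)-a_n\xi$$
is $\delta_n$-Lipschitz, and $|g_n(0)|\le2r$. If $\delta_n=0$, it vanishes identically.

If $\delta_n>0$, modify $g_n$ outside $|\xi|\le c_1rs_n^*$ so that it vanishes for $|\xi|\ge c_3rs_n^*$. To do this, multiply $g_n'$ by a smooth cutoff supported in twice the first interval. Then bring the two constant tails, which have size $O(rs_n^*)$, smoothly to zero with slope at most $\delta_n$. This preserves the Lipschitz bound and smoothness.

For small $r_0$, the intervals $|s-s_n^*|\le c_3rs_n^*$ with $0\le n<4N$ are disjoint and lie in $(1,e^{NT})$. Set
$$U_i(s)=\sum_{\substack{0\le n<4N\\ n\equiv i\ (\mathrm{mod}\ 2)}}\sigma_ng_n(s-s_n^*),\qquad d_i(t)=U_i'(e^t)\quad(0\le t\le NT),$$
and extend $d$ periodically. It is admissible, and $|\chi|=O(r)$.

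By (11),
$$W_n\big(s_n^*+r\phi_n(w_n)\big)=y_n^*+rw_n .$$
Take $(w_{-1},w_0)=\Gamma(X,Y)$. Induction with (4) and (9) shows that the solution from $p+r\Gamma(X,Y)$ has
$$s_n=s_n^*+r\phi_n(w_n)\quad(0\le n<4N),\qquad y_n=y_n^*+rw_n\quad(-1\le n\le4N).$$
By (10),
$$(y_{4N-1},y_{4N})=e^{NT}\big(p+r\Gamma H(X,Y)\big).$$
For small $r_0$, we get $y_{4N}>a_0e^{NT}=W_{4N}(e^{NT})$. Thus $t_{4N-1}<NT<t_{4N}$, and (6) gives (8).

Finally, $|t_n-t_n^*|=O(r)$ uniformly in $n<4N$. Variation of constants in (2) gives $|x(t)-x^*(t)|=O(r)$, because the contributions of earlier jumps decay geometrically. ∎

**Corollary 7.** *If $\kappa>1$, there are admissible periodic disturbances of each of the following kinds.*

*(i) The period map $H$ sends a rectangle into its interior, and $\|DH^n\|\ge1.4^n$ for all $n$ at almost every point of that rectangle.*

*(ii) The disturbance is smooth, and the period map has a Hénon strange attractor.*

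**Proof.** (i) Take $f(X)=\max\{-1,\frac12-\frac32|X|\}$ and $N$ so large that $b\le0.1$. The rectangle $|X|\le0.6$, $|Y|\le0.08$ is mapped into $|X|\le0.58$, $|Y|\le0.06$. On it, $H$ is a Lozi map (compare [16]). Off the line $X=0$, its derivative preserves the cone $|v_Y|\le0.1|v_X|$ and multiplies $|v_X|$ by at least $1.4$ in that cone. Since $H$ is bi-Lipschitz, almost every orbit avoids the line.

(ii) We use the theorem of Benedicks and Carleson [17], in the form extended by Mora and Viana [18]. For each sufficiently small $b>0$, there is a positive-measure set of $\alpha$ near 2 for which
$$(X,Y)\mapsto(1-\alpha X^2-Y,\ bX)$$
has a strange attractor. This is a compact invariant set whose basin has nonempty interior and which contains a dense orbit with a positive Lyapunov exponent. It lies in $(-2,2)^2$.

Take a smooth $f$ equal to $0.1-10\alpha X^2$ on $|X|\le0.2$. There (8) is this map, scaled down by 10. Since $N_0$ is uniform in $\alpha$, we may choose $N$ first and $\alpha$ afterwards. ∎

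#### 3.4.2 Prescribed gains of whole cycles

On the attractors above, the chaos affects only the fine timing of the jumps. The next result shows that it can also affect their number.

**Theorem 8.** *Suppose $\kappa>1$, and let $\varepsilon>0$. There are a smooth admissible disturbance of some period $P$ and an integer $N$ with the following property. For every sequence $\omega_0,\omega_1,\ldots$ in $\{0,1\}$, some solution jumps exactly $4(N+\omega_k)$ times in $[kP,(k+1)P]$, for every $k\ge0$.*

*The $x$ components of these solutions stay within $\varepsilon$ of $S$. The function $\chi$ is $P$-periodic and satisfies $|\chi|\le\varepsilon$.*

The mean number of cycles per forcing period thus takes every value in $[N,N+1]$. By (5), different choices of $\omega_0,\dots,\omega_{k-1}$ give $2^k$ solutions whose first $4(N+1)k$ jump times are separated by more than $\ln\lambda$. Hence **each of (a), (b) and (c) in Theorem 3 holds for all admissible disturbances if and only if $\kappa\le1$.**

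**Proof.** The disturbance has two stages. In the first, one solution behaves as if the hysteresis were wider and another as if it were narrower, until the second has gained almost a cycle. The second stage is supplied by Theorem 5.

Fix a small $r\le r_0$ and a gene $i$ with $\delta_i>0$. Fix $\varphi>0$ so small that the points $e^{\pm\varphi}p$ have $|X|<1/4$, and that $3\varphi$ is less than every gap in $0<t_0^*<\dots<t_3^*<T$.

*Step 1: two auxiliary solutions.* Consider the undisturbed network with $h_i$ replaced by $h_i+\eta$. This replaces $a_n$ by $a_n-\eta$ for $n\equiv i\pmod2$. Let $M_\eta$ and $T(\eta)$ be its matrix and its period. By (7), $T(\eta)$ is smooth and strictly increasing near $0$. The spectral projections of $M_\eta$ are smooth in $\eta$, so
$$M_\eta^kp=e^{kT(\eta)}\big(p+O(\eta)\big)\quad\text{uniformly in }k\ge0. \tag{12}$$

Now take a small $\eta>0$ and put $\Delta=T(\eta)-T(-\eta)$, which is positive and $O(\eta)$. The *slow* solution has half-width $h_i+\eta$ and starts at $p$. The *fast* solution has half-width $h_i-\eta$ and starts at $e^{-\varphi}p$. Both start with $q=(0,1)$. By (12), uniformly in $n$,
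$$t_n^{\rm slow}=t_n^*+\lfloor n/4\rfloor(T(\eta)-T)+O(\eta),\qquad t_n^{\rm slow}-t_n^{\rm fast}=\varphi+\lfloor n/4\rfloor\Delta+O(\eta). \tag{13}$$
Set
$$m=\lfloor(T-2\varphi)/\Delta\rfloor,\quad P_1=mT(\eta),\quad G_0=e^{-P_1}M_\eta^m,\quad G_1=e^{-P_1}M_{-\eta}^{m+1}.$$
At time $P_1$, the slow solution has made $4m$ jumps and is at $G_0p=p+O(\eta)$. The fast one has made $4(m+1)$ jumps and is at $G_1(e^{-\varphi}p)=e^{\varphi}p+O(\eta)$.

*Step 2: one disturbance for both.* Near each jump of gene $i$ in $[0,P_1]$, prescribe
$$\chi_i=-\sigma_n\eta\ \text{ near }t_n^{\rm slow},\qquad \chi_i=\sigma_n\eta\ \text{ near }t_n^{\rm fast}.$$
Opposite values are required only at two different jumps of one solution, or at jumps of the same type of the two solutions. The lag in (13) stays in $[\varphi,T-\varphi]$ up to $O(\eta)$. So for small $\eta$, such times are at least $\varphi/2$ apart. All jump times are also at least $\varphi/2$ away from $0$ and $P_1$.

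We can therefore extend $\chi_i$ smoothly to $[0,P_1]$, vanishing near the endpoints, with $|\chi_i|\le\eta$ and $|\dot\chi_i|=O(\eta/\varphi)$. Let the other component of $\chi$ vanish, and put $d=\dot\chi+\chi$. For small $\eta$ this disturbance is admissible.

For $n\equiv i\pmod2$, we now have $W_n(s)=(a_n-\eta)s$ near $s_n^{\rm slow}$ and $W_n(s)=(a_n+\eta)s$ near $s_n^{\rm fast}$. By (4) and (6), the time-$P_1$ map of the disturbed network equals $G_0$ near $p$, with $4m$ jumps. It equals $G_1$ near $e^{-\varphi}p$, with $4(m+1)$ jumps.

*Step 3: the horseshoe.* Choose short disjoint closed segments $\Sigma_0,\Sigma_1$ of the $X$-axis around $p$ and $e^{-\varphi}p$. They lie on a ray through the origin. Their images under the linear maps $G_j$ therefore lie on such rays too, and $X$ is not constant on these images. For small $\eta$ and short segments, the images lie in $\{|X|,|Y|<1/4\}$ and have disjoint projections on the $X$-axis.

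Choose a smooth Lipschitz $f:\mathbb R\to[-1,1]$ equal to $-1$ at one end of each projection and to $1$ at the other end. For small $b_0>0$, the rectangles $R_j=\Sigma_j\times[-b_0,b_0]$ have two properties:

- The time-$P_1$ map equals $G_j$ on $R_j$, and $G_j(R_j)\subset Q$.
- The function $f(X)-Y$, composed with $G_j$, is below $-1/2$ on one vertical side of $R_j$ and above $1/2$ on the other.

Apply Theorem 5 to $f$ with a number $N'$ of cycles so large that $e^{-2N'T}<b_0$. Append the resulting disturbance to that of Step 2, and repeat with period $P=P_1+N'T$. On $R_j$ the period map is $\Psi=H\circ G_j$, and it involves $4(N+j)$ jumps, where $N=m+N'$.

Call a path *crossing* if it lies in $|Y|\le b_0$ and joins $X\le-1/2$ to $X\ge1/2$. For either $j$, a crossing path has a subpath in $R_j$ joining its vertical sides. The image of that subpath under $\Psi$ is again crossing. Start from any crossing path and choose $j=\omega_0,\omega_1,\ldots$ in turn. This gives nested compact parameter intervals, and a point of their intersection has its $k$th iterate in $R_{\omega_k}$ for every $k$.

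It remains to check closeness to $S$. By (12), after each of its periods, each auxiliary solution returns within $O(\eta)$ of its starting point on $S$. So it stays within $O(\eta)$ of $S$, and the corresponding disturbed solution differs from it by $\chi$. Theorem 5 covers the second stage. Taking $r$, $\eta$ and the rectangles small gives the bounds involving $\varepsilon$. ∎

### 3.5 Perturbations of the thresholds

Suppose there is no additive disturbance, but the flow and jump conditions are tested on $x+\chi(t)$ instead of $x$. In the robustness theorem of [1], this corresponds to the state perturbation $\chi$ together with the flow perturbation $\gamma\chi$.

**Corollary 9.** *Suppose $2h_i<\theta_i<1-2h_i$ for $i=1,2$. Then smooth periodic threshold perturbations of arbitrarily small supremum norm can produce the strange attractor of Corollary 7(ii). They can also produce the prescribed cycle counts of Theorem 8.*

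**Proof.** Bounds $\delta_i$ slightly above $h_i$ satisfy (3) and give $\kappa>1$. The variable $x+\chi$ solves (2) with $d=\dot\chi+\chi$ and the unperturbed thresholds. Take the functions $\chi$ from Theorems 5 and 8, with $r$ and $\varepsilon$ small. ∎

The same change of variables shows that Theorem 3 applies to $x+\chi$ whenever $\chi$ is Lipschitz and $|\dot\chi_i+\chi_i|\le h_i$. Hysteresis thus protects the timing against threshold noise that is both small and slow.

## 4 Numerical results

We evaluate the formulas for the main example of [1], in which $k_i=\gamma=1$, $\theta_1=0.6$, $\theta_2=0.5$ and $h_i=0.01$. Here $a=(0.49,0.39,0.49,0.59)$. Formula (7) gives $T\approx0.823$, in agreement with the period reported there.

With $\delta_1=\delta_2=\delta$, no disturbance with $\delta<0.39$ can stop the oscillation. Within that range, chaos is possible exactly when $\delta>0.01$, which is one percent of the synthesis rate. If only one gene is disturbed, the margin is
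$$\tfrac12(0.98^{-1}-0.98)\approx0.0202 .$$
The hypothesis of Corollary 9 also holds in this example.

## 5 Conclusion

For equal degradation rates and disturbances satisfying (3), we have found how far the robustness of the two-gene oscillator extends to its timing. If $\kappa\le1$, solutions stay a bounded number of cycles apart and their jump times have zero entropy. If $\kappa>1$, suitable periodic disturbances produce strange attractors and an interval of frequencies. The quantity $\kappa$ does not involve the thresholds $\theta_i$. The exact margin for unequal degradation rates, and the margin for a prescribed forcing period, remain open.

## Appendix A

### A.1 Proof of Proposition 1

Write $\pi_1=1-q_2$ and $\pi_2=q_1$. If $\pi_i=1$, then $\dot x_i\ge\nu$ wherever $x_i\le\theta_i+h_i$. If $\pi_i=0$, then $\dot x_i\le-\nu$ wherever $x_i\ge\theta_i-h_i$.

For each $q$, exactly one index has $\pi_i\ne q_i$. That coordinate approaches its switching threshold with speed at least $\nu$, and the solution must jump when it arrives. The other coordinate is strictly away from its switching threshold after any flow of positive duration. At most two jumps occur at $t=0$. After them the solution is unique, and its jumps follow the order of the table, separated by flows of positive duration. Solutions from a compact set remain uniformly bounded, so the speed bound also bounds $t_1$.

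Put $u_i(s)=s\,x_i(\ln s)-U_i(s)$. By (2), $du_i/ds=\pi_i$. Let $i\equiv n\pmod2$. Between the jumps immediately before and after $t_n$, we have $\pi_i=(1+\sigma_n)/2$. Evaluating at $t_n$ shows that, throughout this interval,
$$u_i(s)=y_n\ \text{ if }\sigma_n=-1,\qquad s-u_i(s)=y_n\ \text{ if }\sigma_n=1. \tag{14}$$
The indices $n-1$ and $n+1$ refer to the same gene and have opposite signs $\sigma$. Adding their identities at $s=s_n$ gives (4).

When $q=(0,1)$, both $u_i$ are constant. Since $u(1)=x(0)$, (14) gives the assertions about $y_{-1}$ and $y_0$, as well as (6).

Finally, $W_{n-1}$ is positive and increasing, so
$$\nu s_{n+1}\le W_{n+1}(s_{n+1})\le s_n\le(W_{n+1}+W_{n-1})(s_{n+1})=(1-2h_{n+1})s_{n+1}.$$
This proves (5), and hence $t_n\to\infty$. ∎

### A.2 Proof of Proposition 2

For $d=0$ we have $y_n=a_ns_n$, so (4) becomes
$$(y_n,y_{n+1})=A(1/a_n)(y_{n-1},y_n).$$
Use this recurrence to extend the sequence of any solution to all integers. The eigenvalues of $M(a)$ are $e^{\pm T}$, so $s_n=s_n^++s_n^-$ with $s^\pm_{n+4}=e^{\pm T}s_n^\pm$.

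Since $s_n\to\infty$, the sequence $s^+$ is not zero. Moreover, $s_n^+=\lim_ke^{-kT}s_{n+4k}$ is nonnegative and satisfies (5). It is therefore positive and strictly increasing, and $t_n-\ln s_n^+\to0$. The eigenvalue $e^T$ is simple, so $s^+$ is the same for all solutions up to a positive factor.

Choose a multiple $s^*$ of $s^+$ with $s_{-1}^*<1<s_0^*$, and set $p=(a_3s_{-1}^*,a_0s_0^*)$. By Proposition 1, the solution from $(p,(0,1))$ has the jump times $\ln s_n^*$. By (6), it returns to $p$ at time $T$. ∎

### A.3 Proof of Lemma 6

(i) For $0\le\tau\le1$, consider $M(v)$ with $v_n=a_n+\tau\delta_n$. By (7), its trace is above 2 at $\tau=0$ and below 2 at $\tau=1$. So there is $m_0\ge3$ such that, for each $m\ge m_0$, some $\tau\in(0,1)$ gives the trace $2\cos(2\pi/m)$. The corresponding matrix $M$ has the distinct eigenvalues $e^{\pm2\pi \mathrm i/m}$, and hence $M^m=I$. This is the product of the word of length $m$ with letters $\phi_n(w)=w/v_n$. To bound the partial products uniformly, concatenate such words with lengths in $[m_0,2m_0)$ only.

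(ii) Fix the word just constructed for $m=m_0$, with its matrix $M$. Choose $n\in\{0,1\}$ with $\delta_n>0$, so that $1/v_n$ is interior to $I_n$. Let $J$ be the partial product preceding position $n$. Thus $J=I$ if $n=0$, and $J=A(1/v_0)$ if $n=1$.

A function $g$ with a small enough Lipschitz constant may be added to $\phi_n$. This replaces the factor $A(1/v_n)$ by $A(1/v_n)\circ V_g$, so it changes the product from the identity to $J^{-1}V_gJ$. Adding $g$ to $\phi_{n+4}$ instead gives $(JM)^{-1}V_g(JM)$. Since $V_g=(V_{g/k})^k$, both maps are products of words for every Lipschitz $g$, with length bounded in terms of its Lipschitz constant.

Linear functions $g$ give all shears that fix $J^{-1}e_1$ and all shears that fix $M^{-1}J^{-1}e_1$, where $e_1=(1,0)$. These two vectors are independent, because $M$ has no real eigenvector. In the basis that they form, the two families are the upper and lower unitriangular matrices.

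Every $G\in SL_2(\mathbb R)$ is a product of four such matrices, with entries bounded in terms of $\|G\|$. To see this, add plus or minus the first row to the second, so that the lower left entry has modulus at least $1/\|G\|$. Then use the identity, valid for determinant one,
$$\begin{pmatrix}\alpha&\beta\\ \zeta&\vartheta\end{pmatrix}=\begin{pmatrix}1&(\alpha-1)/\zeta\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ \zeta&1\end{pmatrix}\begin{pmatrix}1&(\vartheta-1)/\zeta\\0&1\end{pmatrix}.$$

(iii) Write $V_g=J\circ(J^{-1}V_gJ)\circ J^{-1}$. The middle factor was realized above, and (ii) applies to the outer factors. ∎
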